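# Nearly Tight Bounds on Consumer Losses in Multi-Period-Multi-Company Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a consumer can lose when a single-period demand response market is divided into $T$ periods. We use the Stackelberg model of Alshehri, Liu, Chen, and Başar, with identical logarithmic utilities, no minimum energy needs, and no price caps. They showed that every consumer gains when the $K$ companies have equal capacities and split them equally over time. For unequal capacities, we show that the worst case is governed by
$$\Psi(K,T)=\min_{L=1,2,\dots}K^{1/L}T^{(L-1)/2}.$$
Under the equal split, no utility falls by more than a factor $2\Psi$. Conversely, the utilities of almost all consumers, and the sum of all utilities, can fall by a factor $\Omega(\Psi/\ln K)$. When companies allocate their power freely, the worst individual loss factor at a Nash equilibrium is $\exp(\Theta(\sqrt{\ln K}))$ for each fixed $T\ge2$. It is $\exp((1+o(1))\sqrt{2\ln K\ln T})$ when $T\to\infty$ and $\ln T=o(\ln K)$. In particular, even with two periods, no constant fraction of the single-period utility can be guaranteed.

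## I. Introduction

Demand response depends on the willingness of consumers to take part. A basic design question is therefore whether consumers gain when the time horizon is divided into more separately priced periods.

Maharjan et al. [3] introduced a single-period Stackelberg game between several companies and budget-constrained consumers. Alshehri et al. [1], [2] extended it to multiple periods. In [1, Sec. VII-A], every consumer's utility is shown to increase with the number of periods, provided that all companies have the same capacity. The same trend is observed numerically for four unequal companies [1, Sec. VIII-A]. These are the results closest to ours, and we know of no general guarantee for unequal capacities.

Other recent studies of budget-constrained buyers address the existence, uniqueness, and stability of equilibrium prices [4], [5], but do not compare different divisions of the horizon. In economics, opening additional markets is known to be potentially harmful when markets are incomplete [6]. Non-homothetic preferences are known to exclude poor consumers from some goods and to tie their welfare to the spending of the rich [7], [8]. The distributional effects of real-time pricing are studied empirically in [9]. Our worst-case viewpoint is close to that of [10], which bounds the harm done by a favorable price shock in a multimarket Cournot game.

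Our goal is to find how far the guarantee of [1] extends beyond equal capacities. We prove an upper bound on the loss whenever companies offer all of their energy. We then construct markets that match it, under the equal split, up to a factor $O(\ln K)$. In these markets a price increase passes from richer to poorer consumers and is multiplied by almost $T$ at each step. A variant of the construction gives unbounded losses at an exact Nash equilibrium of the unconstrained power allocation game. Throughout, consumers have identical preferences and no minimum energy needs, and prices are uncapped.

Section II formulates the model, and Section III describes its Stackelberg equilibrium. Section IV gives the upper bound and the lower bound for the equal split. Section V treats free power allocation. Asymptotic regimes and a case study follow in Sections VI and VII, and Section VIII concludes. Proofs are collected in the Appendix.

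## II. Formulation of the Model

There are $N$ consumers with budgets $B_n>0$ and $K\ge2$ companies with total capacities $G_k>0$. Let $\mathbf B=(B_n)$ and $B=\sum_nB_n$. We call a pair $j=(k,t)$ a *good*. Its supply is $g_j=G_k(t)\ge0$, and its price is $p_j>0$. Vector inequalities are componentwise, and $y^+=\max\{y,0\}$.

### A. Consumer-Side

Consumer $n$ maximizes $u_n=\sum_j\ln(1+d_{nj})$ subject to $d_{nj}\ge0$ and $\sum_jp_jd_{nj}\le B_n$. This is the problem of [1] under its Assumption 2, with $E_n^{\min}=0$. The KKT conditions give
$$p_jd_{nj}=(w_n-p_j)^+,\qquad \sum_j(w_n-p_j)^+=B_n. \tag{1}$$
We call $w_n$ the *water level* of consumer $n$. It is strictly increasing in her budget, so a richest consumer buys every good that anyone buys.

### B. Company-Side

Given the supplies, each company chooses its prices to maximize its revenue, subject to the demand for each of its goods not exceeding the supply. The revenues always add up to $B$.

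The supplies are chosen beforehand in a power allocation game, in which a company that offers nothing earns nothing. We consider pure strategies in two versions of this game.

- In the *free game* [1, Sec. V], the only constraint is $\sum_tG_k(t)\le G_k$.
- In the *rated game*, generators have a fixed power rating, so $G_k(t)\le G_k/T$. This is a case of the generation limits in [1, Sec. IX-B].

An allocation is *complete* if $\sum_tG_k(t)=G_k$ for all $k$. The *equal split* is $G_k(t)=G_k/T$.

### C. The Loss Factor

Let $u_n^{(1)}$ be the equilibrium utility with one period and supplies $G_k$. Let $u_n^{(T)}$ be the equilibrium utility with $T\ge2$ periods, the same budgets, and a given allocation. The *loss factor* of consumer $n$ is $u_n^{(1)}/u_n^{(T)}$.

For real $\tau>1$, define
$$\Psi(K,\tau)=\min_{L=1,2,\dots}K^{1/L}\tau^{(L-1)/2}.$$
The AM–GM inequality and the choice $L=\lceil\sqrt{2\ln K/\ln\tau}\,\rceil$ give
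$$\tau^{-1/2}e^{\sqrt{2\ln K\ln\tau}}\le\Psi(K,\tau)\le e^{\sqrt{2\ln K\ln\tau}}. \tag{2}$$

## III. Equilibrium Prices and Demands (Stackelberg Game)

The closed forms in [1] omit the positive parts in (1). They are valid only when they return nonnegative demands, which can fail for unequal capacities (see Section VII). We therefore work with (1) directly.

For a positive vector $w$ and $g\ge0$, define
$$P_w(g)=\max_{S\ne\emptyset}\frac{\sum_{n\in S}w_n}{g+|S|},\qquad E_n(w)=\sum_j\bigl(w_n-P_w(g_j)\bigr)^+, \tag{3}$$
where $S$ ranges over sets of consumers. Both maps are homogeneous of degree one in $w$, and $P_w$ is nondecreasing in $w$. As functions of $g$, the price $P_w(g)$ is continuous and strictly decreasing, and the revenue $gP_w(g)$ is strictly increasing.

**Lemma 1.** *The price $p=P_w(g)$ is the smallest positive price with $\sum_n(w_n-p)^+\le gp$, and it gives equality. A nonempty set attains the maximum in (3) if and only if it contains every $n$ with $w_n>p$ and no $n$ with $w_n<p$.*

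**Lemma 2.** *Fix supplies that are not all zero.*

1. *If $w,v>0$, $E(v)>0$, and $E(w)\le E(v)$, then $w\le v$.*
2. *The equation $E(w)=\mathbf B$ has a unique positive solution.*
3. *For this solution, the prices $p_j=P_w(g_j)$ form a Nash equilibrium of the price game. If at least two companies offer power, all equilibria have the same demands and the same prices for goods in positive supply.*

From now on, "prices" means these clearing prices.

**Lemma 3.**

1. *Adding consumers lowers no price, and raises the revenue of each good by at most the total added budget.*
2. *If some rival offers power, a company's revenue is strictly increasing in each of its supplies.*

Lemmas 2 and 3 use standard gross-substitutes reasoning, namely the largest-ratio argument of [11] and competition monotonicity [12]. We include their proofs for completeness.

A positive supply always earns a positive revenue. Lemma 3 thus implies that every equilibrium of the free game is complete. It also implies that the equal split is the unique equilibrium of the rated game.

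## IV. Bounds on Consumer Losses

The following theorem, proved in the Appendix, is the guarantee that remains when capacities differ.

**Theorem 1.** *Let $K,T\ge2$, and let budgets and capacities be arbitrary.*

1. *Under the equal split, every loss factor is at most $\min\{K,\,2\Psi(K,T)\}$.*
2. *Under any complete allocation, and hence at any equilibrium of the free game, every loss factor is at most $\min\{K,\,2T\,\Psi(K,T)\}$.*

The first bound is tight up to a factor $O(\ln K)$, uniformly in $T$. Below, $c$ is an absolute constant. The value $c=10^{-6}$ suffices, and we have not optimized it.

**Theorem 2.** *Let $K,T\ge2$ and $\delta>0$, and suppose that $\lambda:=c\,\Psi(K,T)/\ln K\ge1$. There is a market with at most $K$ companies in which, under the equal split, at least a fraction $1-\delta$ of the consumers have loss factor at least $\lambda$, and*
$$\sum_nu_n^{(1)}\ge\lambda\sum_nu_n^{(T)}.$$

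**Remark 1.** The construction has tiers of companies with increasing prices and classes of consumers with increasing budgets. With one period, class $i$ can spread its budget over the many small companies of tier $i+1$. With $T$ periods, it is priced out of that tier and spends on the $T$ goods of each company in tier $i$. This prices class $i-1$ out of tier $i$, and so on. The price increase grows by a factor of almost $T$ per tier, and the ratio between the sizes of consecutive tiers must grow with it. Thus, $L$ tiers give a loss of roughly $T^L$ with roughly $T^{L^2/2}$ companies. □

**Remark 2.** When the closed forms of [1] are valid, the equal split gives
$$p_k=\frac{B}{G_k+TN}\Bigl(\sum_l\frac{G_l}{G_l+TN}\Bigr)^{-1}. \tag{4}$$
This is less than $T$ times its value for one period, so every loss factor is below $T$. Losses that are unbounded for fixed $T$ therefore require consumers who buy nothing from some companies. □

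**Remark 3.** Under the equal split, equal capacities are necessary for all consumers to gain at all budgets. Take unequal capacities and one consumer with budget $1$. By (4), the lowest price is
$$p_{\min}=\Bigl(\sum_lG_l\frac{G_{\max}+T}{G_l+T}\Bigr)^{-1},$$
which strictly increases with $T$. Add a consumer with budget $\varepsilon$. By Lemma 3, prices change by $O(\varepsilon)$, so her utility is $(1+o(1))\varepsilon/p_{\min}$. She strictly loses when $\varepsilon$ is small. □

## V. Free Power Allocation (Nash Game)

Theorem 2 concerns the unique equilibrium of the rated game. We do not claim that the equal split is an equilibrium of the free game in those markets, because the proof of [1, Theorem 3] relies on the closed forms. With different parameters, however, we can rule out every deviation directly. Let
$$\tau_T=\begin{cases}25/24,&2\le T\le15,\\ T/12,&T\ge16.\end{cases}$$

**Theorem 3.** *Let $K,T\ge2$, and suppose that $\lambda:=c\,\Psi(K,\tau_T)/T^2\ge1$. There is a market with at most $K$ companies in which the equal split is a Nash equilibrium of the free game, and at least three quarters of the consumers have loss factor at least $\lambda$ at that equilibrium.*

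## VI. Asymptotic Regimes

Let $\Lambda_{\rm eq}(K,T)$ be the supremum of the loss factor under the equal split, over all markets with at most $K$ companies. Let $\Lambda_{\rm free}(K,T)$ be the corresponding supremum over equilibria of the free game. The statements below follow from Theorems 1–3 and (2).

### A. When the Number of Companies Grows

For each fixed $T\ge2$, as $K\to\infty$,
$$\ln\Lambda_{\rm eq}=\sqrt{2\ln K\ln T}+O(\ln\ln K),\qquad \ln\Lambda_{\rm free}=\Theta(\sqrt{\ln K}).$$
Both worst-case losses grow faster than every power of $\ln K$ and more slowly than every power of $K$.

### B. When the Number of Periods Also Grows

If $T\to\infty$ and $\ln T=o(\ln K)$, the two games have the same leading term:
$$\ln\Lambda_{\rm eq}\sim\ln\Lambda_{\rm free}\sim\sqrt{2\ln K\ln T}.$$
If $T=\lceil K^\alpha\rceil$ for a fixed $\alpha>0$, then
$$\frac{\ln\Lambda_{\rm eq}}{\ln K}\to\min_{L=1,2,\dots}\Bigl(\frac1L+\frac{\alpha(L-1)}2\Bigr).$$

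## VII. Case Study

Our extremal markets need very many companies, but the price increase that starts the cascade already appears in the EcoGrid example of [1]. There, four companies hold $61\%$, $27\%$, $9\%$, and $3\%$ of $54{,}000$ kWh. The $2000$ consumers have budgets from $4$ to $8$ DKK, with mean $6$.

Let $\theta_k=G_k/(G_k+TN)$. The closed-form demands are nonnegative exactly when
$$\min_k\theta_k\ge\Bigl(1-\frac{N\min_nB_n}{B}\Bigr)\frac1K\sum_k\theta_k=\frac1{12}\sum_k\theta_k.$$
This holds at $T=1$ and $T=4$, and it fails at $T=5$. Between $T=1$ and $T=4$, the revenue share $\theta_1/\sum_k\theta_k$ of the largest company rises from $0.317$ to $0.403$. The lowest price therefore rises by $27\%$, and an additional consumer with a very small budget would lose about $21\%$ of her utility.

## VIII. Conclusion and Research Directions

The participation guarantee of [1] does not extend to unequal capacities, even up to a constant factor and even for two periods. Under the equal split, we have determined the worst loss factor up to a factor $O(\ln K)$. In the free game, we have determined the order of its logarithm for fixed $T$, and the leading constant when $T\to\infty$ with $\ln T=o(\ln K)$.

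We have not closed the factor $\ln K$, nor found the leading constant of $\ln\Lambda_{\rm free}$ for fixed $T$. It would also be useful to know whether price caps or minimum energy needs can interrupt the cascade.

## IX. Appendix

### A. Proof of Lemma 1

We have $\sum_n(w_n-p)^+=\max_S\sum_{n\in S}(w_n-p)$, where $S$ may be empty. This is at most $gp$ if and only if $p\ge\sum_{n\in S}w_n/(g+|S|)$ for all nonempty $S$.

At $p=P_w(g)$, a nonempty set attains the maximum in (3) if and only if $\sum_{n\in S}(w_n-p)=gp$. Such a set exists, which gives the equality. These sets are then exactly the nonempty maximizers of $\sum_{n\in S}(w_n-p)$. ∎

### B. Proof of Lemma 2

*Part 1.* Let $n$ attain $\theta=\max_nw_n/v_n$. Then $P_w\le\theta P_v$, so $E_n(v)\ge E_n(w)\ge\theta E_n(v)$. Hence, $\theta\le1$.

*Part 2.* Goods with zero supply have price $\max_nw_n$ and attract no spending, so we omit them. Consider the convex $C^1$ function
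$$\tfrac12\sum_{n,j}\bigl((w_n-p_j)^+\bigr)^2+\tfrac12\sum_jg_jp_j^2-\sum_nB_nw_n$$
of real vectors $(w,p)$. Its first two terms vanish together only if $p=0$ and $w\le0$. The function thus tends to $+\infty$ along every ray from the origin, and so it has a minimizer. At the minimizer,
$$\sum_j(w_n-p_j)^+=B_n,\qquad \sum_n(w_n-p_j)^+=g_jp_j.$$
These equations give $p\ge0$, then $w>0$, and then $p_j=P_w(g_j)$. Uniqueness follows from Part 1.

*Part 3.* Let one company deviate within its constraints, producing prices $\hat p$ and water levels $\hat w$. By Lemma 1, $\hat p_j\ge P_{\hat w}(g_j)$ for its goods.

Suppose that $\theta=\max_nw_n/\hat w_n>1$. Then $p_j\le\theta\hat p_j$ for every good, and (1) gives $B_n\ge\theta B_n$ for the maximizing consumer, a contradiction. Hence, $\hat w\ge w$. Spending on the rivals does not fall, so the deviator does not gain.

For uniqueness, take feasible prices at which some good $j$ is not sold out. We may assume that a rival of its owner has positive sales. Otherwise, the owner has positive sales, and we replace $j$ by a rival's unsold good.

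Lower $p_j$ until demand equals $g_j$, which is possible because demand is continuous and tends to infinity as $p_j\to0$. Water levels do not rise, so the other constraints remain satisfied. A richest consumer now buys $j$, so her water level strictly falls. She was buying from a rival, so the rivals' total revenue strictly falls and the owner gains. Every equilibrium therefore sells out all goods, and Part 2 applies. ∎

### C. Proof of Lemma 3

Let $w$ and $\hat w$ be the water levels before and after the change.

*Part 1.* Let $v$ be the restriction of $\hat w$ to the original consumers. Since $P_v\le P_{\hat w}$, we have $E(v)\ge\mathbf B$ in the original market. Lemma 2 gives $w\le v$, and so $P_w\le P_{\hat w}$. The revenue increases are therefore nonnegative, and they sum to the added budget.

*Part 2.* Increasing $g_j$ does not decrease $E(w)$, so Lemma 2 gives $\hat w\le w$. No price rises, and $p_j$ strictly falls. A richest consumer buys $j$ after the change, so her water level strictly falls by (1).

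By Lemma 1, she belongs to the maximizing set for $P_{\hat w}(g)$ whenever $g>0$. Hence, every rival good in positive supply becomes strictly cheaper. The rivals' revenue falls, and the company's revenue rises. ∎

### D. Proof of Theorem 1

*Step 1: the bound $K$.* With one period, a largest company has the lowest price and the highest revenue. All prices are therefore at least $B/(KG_{\max})$, and Jensen's inequality gives
$$u_n^{(1)}\le K\ln(1+G_{\max}B_n/B).$$
With $T$ periods, consumer $n$ can afford the share $B_n/B$ of every good. Since $\ln(1+d)$ is subadditive, $u_n^{(T)}\ge\ln(1+G_{\max}B_n/B)$.

*Step 2: notation.* Primes refer to the $T$-period market. For $\gamma\ge0$, put
$$p(\gamma)=P_w(\gamma),\qquad p'(\gamma)=P_{w'}(\gamma/T),\qquad x(\gamma)=\frac{p'(\gamma)}{p(\gamma)},$$
and let $R(\gamma)=\gamma p(\gamma)$ and $R'(\gamma)=x(\gamma)R(\gamma)$. Define
$$U(\gamma)=\sum_k\bigl(p(\gamma)-p_k\bigr)^+,\qquad V(\gamma)=\sum_n\min\{B_n,U(\gamma)\}.$$
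Define $U'$ and $V'$ in the same way, using $p'(\gamma)$ and the $KT$ prices $p'_j$. By (1), $w_n>p(\gamma)$ if and only if $B_n>U(\gamma)$, and likewise with primes.

Again by (1), $\min\{B_n,U(\gamma)\}=\sum_k(\min\{w_n,p(\gamma)\}-p_k)^+$. Only companies with $G_k>\gamma$ contribute, each giving $(w_n-p_k)^+-(w_n-p(\gamma))^+$. We sum over $n$ and use Lemma 1. Doing the same in the $T$-period market, we obtain
$$V(\gamma)=\sum_k\bigl(R(G_k)-R(\gamma)\bigr)^+,\qquad V'(\gamma)=\frac1T\sum_{k,t}\bigl(R'(TG_k(t))-R'(\gamma)\bigr)^+. \tag{5}$$
In particular, $V(0)=V'(0)=B$.

*Step 3: a limit on the growth of $x$.* We claim that
$$0\le\alpha<\beta\ \text{ and }\ V(\alpha)\le V'(\beta)\quad\Longrightarrow\quad x(\beta)<Tx(\alpha). \tag{6}$$
Let $S=\{n:w_n\ge p(\alpha)\}$ and $S'=\{n:w'_n>p'(\beta)\}$, with sizes $s,s'\ge1$. A consumer in $S'\setminus S$ would satisfy $U'(\beta)<B_n\le U(\alpha)$, which implies $V'(\beta)<V(\alpha)$. Hence, $s'\le s$.

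By Lemma 1, $S$ is maximizing for $p(\alpha)$ and $S'$ is maximizing for $p'(\beta)$. Using each set at the other point gives
$$p(\beta)\ge p(\alpha)\frac{\alpha+s}{\beta+s},\qquad p'(\alpha)\ge p'(\beta)\frac{\beta+Ts'}{\alpha+Ts'}.$$
Therefore,
$$\frac{x(\beta)}{x(\alpha)}\le\frac{\beta+s}{\alpha+s}\cdot\frac{\alpha+Ts'}{\beta+Ts'}\le\frac{\alpha+Ts}{\alpha+s}\cdot\frac{\beta+s}{\beta+Ts}<T.$$

*Step 4: the largest price ratio.* Let $\bar\gamma$ maximize $x$ on $[G_{\min},G_{\max}]$, and let $X=x(\bar\gamma)$. We claim that
$$V(\bar\gamma)\le V'(\bar\gamma). \tag{7}$$
Otherwise, $\bar\gamma<G_{\max}$ by (5), and $U(\bar\gamma)>U'(\bar\gamma)$. By continuity, we can choose $\beta\in(\bar\gamma,G_{\max})$ with $U(\beta)>U'(\bar\gamma)$.

The nonempty set $\{n:w_n>p(\beta)\}$, of size $s$, is then contained in $\{n:w'_n>p'(\bar\gamma)\}$, of size $s'$. Using these maximizing sets as in Step 3 gives
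$$\frac{x(\beta)}{x(\bar\gamma)}\ge\frac{\beta+s}{\bar\gamma+s}\cdot\frac{\bar\gamma+Ts'}{\beta+Ts'}>1,$$
because $Ts'>s$. This contradicts the choice of $\bar\gamma$.

*Step 5: comparing revenues.* Let $\kappa=1$ for the equal split and $\kappa=1/T$ otherwise. Put $\bar G_k=\min\{G_k,\bar\gamma\}$. Every company has a period with $TG_k(t)\ge G_k$. Thus, for $\gamma\le\bar\gamma$, (5) gives
$$D(\gamma):=V(\gamma)-V(\bar\gamma)=\sum_k\bigl(R(\bar G_k)-R(\gamma)\bigr)^+,$$
$$D'(\gamma):=V'(\gamma)-V'(\bar\gamma)\ge\kappa\sum_k\bigl(R'(\bar G_k)-R'(\gamma)\bigr)^+. \tag{8}$$
By (7),
$$D'(\gamma)\le D'(0)\le D(0)\le KR(\bar\gamma). \tag{9}$$
At $\gamma=0$, (8) and (9) give $\kappa\sum_kx(\bar G_k)R(\bar G_k)\le\sum_kR(\bar G_k)$. Hence, $x\le1/\kappa$ somewhere on $[0,\bar\gamma]$.

*Step 6: iteration.* Let $y_i=X/(2T^i)$, and let $\ell$ be the number of indices $i\ge0$ with $\kappa y_i\ge1$. If $\ell=0$, then $X<2/\kappa\le2\Psi(K,T)/\kappa$.

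Otherwise, for $i<\ell$, let $\gamma_i$ be the largest point of $[0,\bar\gamma]$ with $x(\gamma_i)=y_i$. These points exist by Step 5 and continuity. They strictly decrease, and $x\ge y_i$ on $[\gamma_i,\bar\gamma]$. Consequently, (8) gives
$$D'(\gamma_i)\ge\kappa y_iD(\gamma_i).$$
The term of a largest company in (8) also gives
$$D'(\gamma_0)\ge\kappa\bigl(XR(\bar\gamma)-y_0R(\gamma_0)\bigr)\ge\kappa y_0R(\bar\gamma).$$
For $i+1<\ell$, we have $x(\gamma_i)=Tx(\gamma_{i+1})$, so (6) forces $V(\gamma_{i+1})>V'(\gamma_i)$. By (7), it follows that $D(\gamma_{i+1})>D'(\gamma_i)$.

Chaining these inequalities and using (9), we obtain $\prod_{i<\ell}\kappa y_i\le K$. The product $\prod_{i<L}\kappa y_i$ is largest at $L=\ell$. Hence,
$$(\kappa X/2)^L\,T^{-L(L-1)/2}\le K\qquad\text{for all }L\ge1,$$
that is, $X\le2\Psi(K,T)/\kappa$.

*Step 7: utilities.* Put $Z=2\Psi(K,T)/\kappa\ge1$. Each company $k$ has a period in which its price is at most $p'(G_k)\le Zp_k$. Consumer $n$ can afford to buy $d_{nk}/Z$ in that period from every company $k$. By concavity, $u_n^{(T)}\ge u_n^{(1)}/Z$. ∎

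### E. An Auxiliary Construction

Take an integer $\nu\ge2$ and reals $1<\rho<\sigma<\nu$, $A>1$, and $0<\eta\le\min\{1/4,\sigma-1\}$. Put
$$\tau=\frac\sigma\rho,\qquad a=A\frac{\nu-\rho}{\nu-1},\qquad H=(1+\eta)\frac{\nu-1}{\nu-\sigma}.$$
We call the parameters *admissible* if
$$1<a\le\rho\qquad\text{and}\qquad H-1\le T(A-1)/\nu. \tag{10}$$
Let $M\ge1$ be an integer, and suppose that $Y:=\eta\Psi(K,\tau)/M\ge1$. Define $L\ge1$ by $\tau^{L-1}\le Y<\tau^L$.

*Consumers.* There are classes $0,\dots,L$, with $N_i=\nu^{L-i}$ consumers in classes $i,\dots,L$ together. Let $w$ equal $a\rho^i$ on class $i<L$ and $A\rho^L$ on class $L$. By backward induction, the sum of $w$ over classes $i,\dots,L$ is
$$W_i=AN_i\rho^i.$$

*Companies.* There are tiers $0,\dots,L$, with $K_i$ companies in tiers $0,\dots,i$ together, where
$$K_0=M,\qquad K_{i+1}=K_i\lfloor z_i\rfloor,\qquad z_i=\frac{Y}{\eta\tau^i}\ge4\quad(0\le i<L).$$
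By the definition of $\Psi$, the number of companies satisfies
$$K_L\le M(Y/\eta)^L\tau^{-L(L-1)/2}\le K.$$
A company in tier $i$ has capacity $Tg_i$. We set $g_i=(A-1)N_i$ for $i\ge1$, and allow any $g_0\ge(A-1)N_0$.

*Budgets.* The consumers with $w_n>\rho^i$ are exactly those in classes $i,\dots,L$. Hence, $\sum_n(w_n-\rho^i)^+=(A-1)N_i\rho^i$, which gives $P_w((A-1)N_i)=\rho^i$. In particular, $P_w(g_0)\le1<a$.

We define $\mathbf B=E(w)>0$, computed under the equal split. Then $w$ is the vector of $T$-period water levels. Class $i$ buys only from tiers $0,\dots,i$, and $a<A$, so its budget $b_i$ satisfies
$$b_i\le TK_iA\rho^i. \tag{11}$$

**Lemma 4.** *Let the parameters be admissible, and put $q_i=2TA\sigma^i/((\sigma-1)Y)$. In the single-period market, the price of tier $i\ge1$ is at most $q_i$, and each company's revenue is at most $HN_0q_1$. Moreover, $b_0\le(K_1-K_0)\eta q_1$.*

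*Proof.* Let $v$ equal $(1+\eta)q_{i+1}$ on class $i$. Its sum over classes $i,\dots,L$ is
$$(1+\eta)q_{i+1}\Bigl(N_i+\sum_{m=1}^{L-i}N_{i+m}(\sigma^m-\sigma^{m-1})\Bigr)\le HN_iq_{i+1}.$$
For $1\le i\le L$, the consumers with $v_n>q_i$ are those in classes $i-1,\dots,L$, because $1+\eta\le\sigma$. By (10),
$$\sum_n(v_n-q_i)^+\le(H-1)\nu N_iq_i\le Tg_iq_i.$$
Lemma 1 gives $P_v(Tg_i)\le q_i$.

We next show that $E(v)\ge\mathbf B$ in the single-period market. For class $i<L$, tier $i+1$ alone contributes at least
$$(K_{i+1}-K_i)\eta q_{i+1}\ge\tfrac12K_iz_i\eta q_{i+1}=\frac{\sigma}{\sigma-1}TK_iA\rho^i\ge b_i,$$
where we used $\lfloor z_i\rfloor-1\ge z_i/2$ and (11). For class $L$, tier $L$ contributes at least
$$\tfrac12K_L(\sigma-1)q_L=TK_LA\sigma^L/Y\ge TK_LA\rho^L\ge b_L.$$
By Lemma 2, the single-period water levels are at most $v$, which gives the price bounds. The revenue bound follows from $gP_v(g)\le\sum_nv_n\le HN_0q_1$. The last assertion is the case $i=0$ above. ∎

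### F. Proof of Theorem 2

*Parameters.* Let $h=\max\{12,\lceil\sqrt{\ln K}\,\rceil\}$, so that $\ln K\le h^2\le208\ln K$. Take
$$M=1,\quad\rho=h,\quad\sigma=T(h-3),\quad\nu=Th^2,\quad\eta=h^{-2},\quad A=h\frac{\nu-1}{\nu-h}.$$
Then $a=\rho$ and $\tau=T(1-3/h)\ge3/2$. The parameters are admissible because
$$H-1=\frac{\eta(\nu-1)+\sigma-1}{\nu-\sigma}\le\frac{h-2}{h(h-1)}\le\frac{h-1}{h^2}\le\frac{T(h-1)}{\nu-h}=\frac{T(A-1)}\nu.$$

Let $L^*$ attain $\Psi(K,\tau)$. If $L^*>1$, comparison with $L^*-1$ gives $L^*(L^*-1)\le2\ln K/\ln\tau$. In all cases, $(L^*-1)/2\le1.12h$. Since $\ln(1-3/h)\ge-4/h$,
$$\Psi(K,\tau)\ge(1-3/h)^{(L^*-1)/2}\,\Psi(K,T)\ge\Psi(K,T)/100.$$
It follows that $Y/3\ge\Psi(K,T)/(62400\ln K)\ge\lambda\ge1$, so the construction applies.

*Added consumers.* Add $J$ consumers, each with budget $\varepsilon/J$, where $\varepsilon=HN_0q_1/10$. By Lemmas 3 and 4, the single-period price of tier $0$ is at most
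$$p^+=\frac{1.1\,HN_0q_1}{Tg_0},$$
and every $T$-period price is at least $p^-=P_w(g_0)$. As $g_0\to\infty$, we have $g_0p^-\to W_0=AN_0$. Since $\sigma\ge18$ and $H\le13/12$,
$$\frac{p^-}{p^+}\to\frac{(\sigma-1)Y}{2.2\,H\sigma}>0.39\,Y.$$
Each added consumer satisfies
$$u_n^{(1)}\ge\ln\Bigl(1+\frac{\varepsilon}{Jp^+}\Bigr),\qquad u_n^{(T)}\le\frac{\varepsilon}{Jp^-}.$$

By (11), the original budgets are bounded independently of $g_0$. The original consumers thus have total $T$-period utility at most
$$\sum_nKT\ln(1+B_n/p^-)=O(\ln g_0),$$
uniformly in $J$. In contrast, $\varepsilon/p^-$ grows linearly in $g_0$.

Choose $g_0$ large, and then $J$ large. Every added consumer has loss factor at least $Y/3$, the sum of all utilities falls by a factor of at least $Y/3$, and $J/(J+N_0)\ge1-\delta$. ∎

### G. Proof of Theorem 3

*Parameters.* Take $M=150T$, $g_0=(A-1)N_0$, and the following values, which give $\tau=\tau_T$.

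| | $\nu$ | $\rho$ | $\sigma$ | $A$ | $\eta$ |
|---|---|---|---|---|---|
| $2\le T\le15$ | $4$ | $36/25$ | $3/2$ | $29/20$ | $1/48$ |
| $T\ge16$ | $T$ | $4$ | $T/3$ | $2$ | $1/4$ |

In the first row, $a=1.237\ldots$ and $H-1=9/40\le T(A-1)/4$. In the second, $1.6\le a<2$ and $H<2$. Both rows are admissible, with $a\ge6/5$. Also, $Y\ge\Psi(K,\tau)/(7200T)\ge1$.

For integers $m$, let $\phi(m)=\nu^{-m/2}(A\rho^{m/2}-1)^+$. Then $\phi(0)=A-1$, and
$$\phi(m)\le\tfrac{25}{27}(A-1)\qquad(m\ne0). \tag{12}$$
In the first row, the right side is $5/12$. We have $\phi(-2)=1/36$, $\phi(-1)=5/12$, $\phi(1)=0.37$, and $\phi(2)=0.272$. Furthermore, $\phi(m)=0$ for $m\le-3$, and $\phi(m)\le1.45(0.6)^3<0.32$ for $m\ge3$. In the second row, $\phi(m)=0$ for $m\le-1$, and $\phi(m)\le(2^{m+1}-1)/4^m\le3/4$ for $m\ge1$.

*The loss.* Class $0$ contains a fraction $1-1/\nu\ge3/4$ of the consumers. All $T$-period prices are at least $1$, so its members have $u_n^{(T)}\le b_0$.

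By Lemma 4, with one period they can afford the quantity $b_0/((K_1-K_0)q_1)\le\eta$ from every company in tier $1$. Since $\ln(1+d)\ge d/(1+d)$, their loss factor is at least
$$\frac1{(1+\eta)q_1}=\frac{(\sigma-1)Y}{2(1+\eta)\sigma TA}\ge\frac Y{15T}\ge\lambda.$$

*Deviations.* Consider a company in tier $i$, which earns $Tg_i\rho^i$ under the equal split. By Lemma 3, it suffices to examine deviations $G(1),\dots,G(T)$ with sum $Tg_i$. Let $\tilde E$ be the spending map after the deviation, and let $\tilde w$ solve $\tilde E(\tilde w)=\mathbf B$. Let $S$ consist of classes $i,\dots,L$.

*Case 1: $S$ is maximizing for $P_w(G(t))$ in every period.* At water levels $w$, Lemma 1 shows that consumers outside $S$ spend nothing on the deviator. By Jensen's inequality, each $n\in S$ spends
$$\sum_t\Bigl(w_n-\frac{W_i}{G(t)+N_i}\Bigr)\le T(w_n-\rho^i)$$
on it. Hence, $\tilde E(w)\le\mathbf B$, and Lemma 2 gives $w\le\tilde w$. No rival's price falls, so the deviator does not gain.

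*Case 2: $S$ fails to be maximizing in some period.* In each period, $\{n:w_n\ge P_w(G(t))\}$ is a maximizing set. It consists of classes $i+m_t,\dots,L$ for some integer $m_t$, and $m_t\ne0$ for at least one $t$.

For $G\ge0$ and $W,s,\mu>0$, we have
$$\frac{WG}{G+s}-\mu G\le\bigl((\sqrt W-\sqrt{\mu s})^+\bigr)^2.$$
This is immediate if $W\le\mu s$. Otherwise, it follows from the AM–GM inequality applied to $Ws/(G+s)+\mu(G+s)$. With $\mu=\rho^i/A$, it yields
$$G(t)P_w(G(t))\le\mu G(t)+\mu N_i\phi(m_t)^2.$$
Put $\epsilon=1/(25T)$. Summing over $t$ and using (12), we obtain
$$\sum_tG(t)P_w(G(t))\le Tg_i\rho^i\Bigl(1-\frac{104}{729}\cdot\frac{A-1}{AT}\Bigr)\le(1-\epsilon)Tg_i\rho^i. \tag{13}$$

It remains to bound the deviator's effect on the water levels. Every consumer buys from tier $0$ at price $1$, and $w_n\ge6/5$. Therefore,
$$B_n\ge MT(w_n-1)\ge MTw_n/6=Tw_n/\epsilon.$$
At most $Tw_n$ of this budget was spent on the deviator, so $\tilde E(w)\ge(1-\epsilon)\mathbf B$. Homogeneity and Lemma 2 give $\tilde w\le w/(1-\epsilon)$. By (13), the deviator earns at most $Tg_i\rho^i$. ∎
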